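# A short proof of Nelson's $n^{\log n}$ bound for linear inequalities with two variables per constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Nelson gave an $O(mn^{\lceil \log_2 n\rceil+3}\log n)$ method for testing the satisfiability of $m$ linear inequalities in $n$ real variables, at most two in each inequality, and for projecting their solution set onto every coordinate plane. A short, self-contained proof of this result is given, with the exponent lowered by one. Both bounds count arithmetic operations and leave out an initial sort of the inequalities. The algorithm squares a matrix of piecewise linear functions $\lceil \log_2 n\rceil$ times and then inspects one polygon for each pair of variables. Its correctness follows from a formula which turns any choice of one point from each polygon into a solution.

## Introduction

Suppose that a program verifier knows $x\le 2y$, $y\le z+1$ and $x+z\ge5$, and needs $z\ge 1$. It can succeed by substituting each inequality into the next. This paper concerns how much substitution is needed when, as here, no inequality has more than two variables. We call such an inequality, strict or not, a *constraint*, and write $\lg$ for $\log_2$.

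C. G. Nelson [15] showed that about $\lg n$ rounds of substitution decide whether $m$ constraints in $n$ variables are satisfiable over the reals. His method also finds the projection of the solution set onto each coordinate plane, and so describes all the constraints which follow from the given ones. His time bound is $O(mn^{\lceil\lg n\rceil+3}\log n)$. The proof uses Helly's theorem in $n$ dimensions to restrict the shape of a minimally unsatisfiable set, and Fourier–Motzkin elimination to show that each round roughly halves such a set. The projections need a second halving lemma, whose proof is omitted there.

Satisfiability alone was later decided in polynomial time by Aspvall and Shiloach [1], Megiddo [14], Cohen and Megiddo [4], and Hochbaum and Naor [12]. These algorithms add search procedures to R. Shostak's characterization [16] of unsatisfiability by paths and cycles. A self-contained proof of that characterization [2, Appendix A] takes an induction over the variables, followed by a second argument which simplifies the refutation obtained. No polynomial algorithm can list the projections, since these may have $n^{\Omega(\log n)}$ edges (see section 3).

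Here correctness rests on one lemma, whose proof writes a solution down. That lemma gives the satisfiability test, the projections and a satisfying point. It requires no Helly theorem, no elimination of variables, and no analysis of unsatisfiable sets. The time bound needs one kind of piecewise linear function, where Nelson uses four.

Most of the ingredients are known. The lemma is a form of Shostak's criterion, and a minimum over paths is the usual way to solve a monotone system [13, Theorem 2.1]. The closest statement is E. Gershuni's [9, Theorem 5.3], which characterizes solvability of monotone systems by intervals at the vertices that are compatible along paths; that paper gives no algorithm. Treating $x$ and $-x$ separately and averaging at the end comes from [6, 11]. The count of linear pieces is Nelson's, and also appears in Gusfield's work on parametric shortest paths [10]. Repeated squaring is used in [4]. What is added here is a version of the criterion for arbitrary signs which needs only walks of length at most $n$, and the observation that all of Nelson's result follows from it.

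The bound obtained is $O(mn^{\lceil\lg n\rceil+2}\log n)$. Like Nelson, we charge unit cost for arithmetic and comparisons, and start from constraints arranged in order of slope. Unsorted input adds $O(m\log m)$ to either bound. This is unavoidable if the edges of the projections are to be listed in order, even for $n=2$. We also recover Nelson's polynomial bounds for finite sets of coefficients, and correct the number of rounds in his algorithm, which is too small as printed.

## 1. The Algorithm

Let $S$ be a set of $m$ constraints in which $n\ge2$ variables occur. Constraints without variables are checked and discarded.

We first remove strict inequalities by a standard device [5]. Replace each "$<c$" by "$\le c-\varepsilon$", where $\varepsilon$ is a positive infinitesimal, and work in the ordered field $\mathbb R(\varepsilon)$. A real solution of the old system solves the new one. A solution of the new system becomes a real solution of the old one when a small enough positive real is substituted for $\varepsilon$, and its real coordinates are unchanged. So satisfiability is preserved, and the old projections consist of the real points of the new ones. At a real point, "$\le c+k\varepsilon$" means "$<c$" if $k<0$ and "$\le c$" otherwise.

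The arguments below hold in any ordered field. All slopes are real, so the numbers computed have the form $c+k\varepsilon$ and operations on them take constant time. We may therefore assume that no constraint is strict.

A *literal* is a variable or its negative. A constraint with two variables can be written

$$au\le bv+c,\qquad a,b>0, \tag{1}$$

where $u$ and $v$ are literals. Solving for each variable in turn gives the equivalent forms

$$u\le f(v),\quad f(t)=\frac{bt+c}{a},\qquad\text{and}\qquad -v\le g(-u),\quad g(t)=\frac{at+c}{b}.$$

Form a directed graph on the $2n$ literals in which each constraint (1) contributes an arc from $u$ to $v$ labelled $f$ and an arc from $-v$ to $-u$ labelled $g$.

If a walk $W$ has labels $f_1,\dots,f_k$, we also write $W$ for the increasing linear function $f_1\circ\cdots\circ f_k$. The empty walk gives the identity. If $W$ goes from $u$ to $v$, then $S$ implies $u\le W(v)$. In the opening example, the walk $-z\to x\to y\to z$ gives $-z\le 2z-3$.

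Minima of functions are taken pointwise. An empty minimum is $+\infty$, and so is any composition involving $+\infty$.

**Satisfiability Algorithm.**

1. For all literals $u,v$, let $F_{uv}$ be the minimum of the walks of length at most one from $u$ to $v$.
2. Perform $\lceil\lg n\rceil$ rounds. In each round replace all the $F_{uv}$ simultaneously by
$$\min_w\; F_{uw}\circ F_{wv}.$$
3. For each pair of distinct variables $x,y$, let $P_{xy}$ be the polygon in the $xy$-plane defined by the one-variable constraints of $S$ on $x$ and on $y$, together with
$$u\le F_{uv}(v)\qquad\text{for all } u,v\in\{x,-x,y,-y\}.$$
If some $P_{xy}$ is empty, return "unsatisfiable".
4. For each variable $x$, let $J_x$ be the intersection, over all $z\neq x$, of the projections of $P_{xz}$ onto the $x$-axis. Return "satisfiable" and the polygons $P_{xy}\cap(J_x\times J_y)$.

Polygons may be unbounded or degenerate.

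**Theorem.**

a) *The algorithm decides whether $S$ is satisfiable. If it is, the polygons returned are the projections of the solution set onto the coordinate planes.*

b) *Apart from an initial sort of the constraints, the algorithm takes time $O(mn^{\lceil\lg n\rceil+2}\log n)$. A solution, if there is one, can be found within the same bound.*

c) *Suppose that the nonzero coefficients of the variables come from a fixed finite set, whose absolute values generate a multiplicative group of rank $\rho$. Then the same output can be computed in time $O(m+n^{\rho+3})$.*

## 2. The Proof of Correctness

Composition of increasing functions distributes over minima, and a walk of length at most $2k$ consists of two walks of length at most $k$. So after $i$ rounds, $F_{uv}$ is the minimum of the walks of length at most $2^i$ from $u$ to $v$. Hence every solution of $S$ projects into every $P_{xy}$. Moreover, the points of $P_{xy}$ satisfy $u\le W(v)$ for every walk $W$ of length at most $n$ whose ends $u,v$ lie in $\{\pm x,\pm y\}$.

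**Lemma 1.** *For each pair of distinct variables $\{x,y\}$, let a point of $P_{xy}$ be chosen arbitrarily. Then $S$ has a solution in which every variable lies between the least and the greatest of its values at the chosen points.*

*Proof.* Let $l_u$ and $h_u$ be the least and greatest values of the literal $u$ at the chosen points. Thus $l_u=-h_{-u}$.

Let $W$ be a walk of length at most $n$ from $u$ to $v$. Some chosen point gives values to both $u$ and $v$, and these satisfy $u\le W(v)$. Since $W$ is increasing,

$$l_u\le W(h_v). \tag{2}$$

If $v=\pm u$, then $u\le W(v)$ is a linear inequality in $u$ alone. It holds at $l_u$ and at $h_u$, so, with the same sign,

$$t\le W(\pm t)\qquad\text{for all }t\in[l_u,h_u]. \tag{3}$$

For the same reason, the one-variable constraints of $S$ hold throughout these intervals.

Call a walk a *path* if it visits no variable twice, with either sign. Define

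$$d_u=\min\{\,W(h_v) : v\text{ a literal},\ W\text{ a path from }u\text{ to }v\,\}.$$

The empty path and (2) show that $d_u\in[l_u,h_u]$. Applying this to $-u$ shows that $-d_{-u}\in[l_u,h_u]$ as well. We claim that

$$d_u\le f(d_w)\qquad\text{for every arc from $u$ to $w$ with label $f$.} \tag{4}$$

Take a path $W$ from $w$ to some $v$ with $d_w=W(h_v)$. If $W$ avoids $u$ and $-u$, then the arc followed by $W$ is a path, and (4) holds by the definition of $d_u$.

Otherwise $W$ visits a literal $u'=\pm u$. Cut there, so that the arc followed by $W$ becomes a walk $C$ from $u$ to $u'$, of length at most $n$, followed by a path $B$ from $u'$ to $v$. Then

$$f(d_w)=C(B(h_v))\ge C(d_{u'}).$$

If $u'=u$, then $C(d_u)\ge d_u$ by (3). If $u'=-u$, then (3) with $t=\max(d_u,-d_{-u})$ gives $C(d_{-u})\ge C(-t)\ge t\ge d_u$. This proves (4).

Now give each literal $u$ the value

$$\bar u=\tfrac12\,(d_u-d_{-u}).$$

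Opposite literals receive opposite values, so this is an assignment to the variables. Since $\bar u\in[l_u,h_u]$, it satisfies the one-variable constraints. For a constraint (1), apply (4) to its two arcs:

$$a\,d_u\le b\,d_v+c,\qquad b\,d_{-v}\le a\,d_{-u}+c.$$

Adding and halving gives $a\bar u\le b\bar v+c$. ∎

*Proof of part (a).* If some $P_{xy}$ is empty, then $S$ has no solution. If none is empty, lemma 1 supplies one.

In the second case, every solution projects into $P_{xy}\cap(J_x\times J_y)$. Conversely, let $(\alpha,\beta)$ lie in this set, and choose it as the point of $P_{xy}$. For every other variable $z$, choose a point of $P_{xz}$ with $x=\alpha$ and a point of $P_{yz}$ with $y=\beta$. These exist by the definition of $J_x$ and $J_y$. Choose the remaining points freely. Lemma 1 gives a solution with $x=\alpha$ and $y=\beta$. ∎

The solution in lemma 1 can be read from the matrix $F$. By (4), every walk $W$ from $u$ to $v$ has $d_u\le W(d_v)\le W(h_v)$. The walks which make up $F_{uv}$ include all paths from $u$ to $v$, so

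$$d_u=\min_v F_{uv}(h_v). \tag{5}$$

**Remark on Nelson's rounds.** Part (a) also justifies Nelson's original procedure, with a corrected number of rounds. The theorem does not depend on this remark.

One of his rounds adds every constraint obtained by comparing a lower and an upper bound on a variable. It then deletes, one at a time, constraints implied by the others on the same variables. Let $S^i_V$ be the constraints present after $i$ rounds which involve only variables in $V$. They are consequences of $S$, and the deletions do not change their solution set.

A solution of $S^{i+1}_{\{x,y\}}$ extends to a solution of $S^i_{\{x,y,z\}}$ for any $z$, because each lower bound on $z$ is compatible with each upper bound. Cutting walks in the middle, we find by induction that solutions of $S^i_{\{x,y\}}$ satisfy $u\le W(v)$ for all walks of length at most $2^i$ with ends in $\{\pm x,\pm y\}$. So they lie in $P_{xy}$ after $\lceil\lg n\rceil$ rounds, and in $P_{xy}\cap(J_x\times J_y)$ after one more. Thus $\lceil\lg n\rceil$ of Nelson's rounds decide satisfiability, and $\lceil\lg n\rceil+1$ give the projections.

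The report [15] prescribes $\lceil\lg n\rceil-1$ rounds. This fails for the following system in eight variables:

$$x_1\le x_2\le x_3\le \frac{x_1}{2},\qquad \frac{y_1+1}{2}\le y_2\le y_3\le y_4\le y_5\le y_1,\qquad y_1\le x_1 .$$

The system implies $1\le y_1\le x_1\le0$. But two rounds produce only inequalities of walks of length at most four, and these are satisfiable on each pair of variables. Give two $x$'s the value $0$, and two $y$'s the value $1$. In a mixed pair take $x_i=0$ and $y_j$ sufficiently negative.

## 3. The Proof of the Time Bound

An *envelope* is a minimum of finitely many increasing linear functions. It is stored as the list of its linear pieces from left to right, which is the order of decreasing slope. Let $|f|$ be the number of pieces of $f$, with $|{+\infty}|=0$.

**Lemma 2.** *If $f$ and $g$ are envelopes, then so are $\min(f,g)$ and $f\circ g$. Each has at most $|f|+|g|$ pieces and can be computed in time $O(1+|f|+|g|)$.*

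*Proof.* Assume that neither function is $+\infty$. Each line of $f$ or $g$ contributes at most one piece to $\min(f,g)$. To find these pieces, merge the two lists by slope and push the lines onto a stack, first popping those which the new line makes redundant.

If $f=\min_i f_i$ and $g=\min_j g_j$, then $f\circ g=\min_{i,j}f_i\circ g_j$. Its slope can change at $t$ only if $t$ is a breakpoint of $g$ or $g(t)$ is a breakpoint of $f$. As $g$ is strictly increasing, there are at most $(|g|-1)+(|f|-1)$ such points. One simultaneous pass through the two lists finds them in order. ∎

*Proof of part (b).* After the sort, step 1 takes time $O(m+n^2)$. Let $M_i$ be $\sum_{u,v}|F_{uv}|$ after $i$ rounds. Then $M_0\le 2m+2n\le 6m$. The compositions formed in round $i+1$ have altogether at most

$$\sum_{u,w,v}\bigl(|F_{uw}|+|F_{wv}|\bigr)=4nM_i$$

pieces, and taking minima does not increase the total. Hence $M_i\le 6m(4n)^i$.

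Compute each minimum of $2n$ envelopes by a balanced tree of pairwise minima. Round $i+1$ then takes time $O(n^3+nM_i\log n)$. Put $r=\lceil\lg n\rceil$, so that $4^r<4n^2$. The time for all the rounds is

$$O\bigl(rn^3+m(4n)^r\log n\bigr)=O\bigl(mn^{r+2}\log n\bigr).$$

Steps 3 and 4 take time $O(m+n^2+M_r)$. First reduce all the inequalities on a single variable to an interval, once for each variable. Each $P_{xy}$ is then given by two intervals and eight lists of half-planes sorted by slope. Merging as in lemma 2 gives its upper and lower boundaries. A pass along these tests for emptiness, finds a point and the projections onto the axes, or clips the polygon to a rectangle. Finally, (5) gives a solution in time $O(n^2+M_r)$. If there were strict constraints, one pass through $S$ finds a suitable real value for $\varepsilon$. ∎

*Proof of part (c).* The arcs have a bounded number of different slopes, so the sort takes time $O(m+n^2)$. The group is isomorphic to $\mathbb Z^\rho$, and the slope of a walk is the product of the slopes of its arcs. Walks of length at most $2^i$ therefore have $O(2^{i\rho})$ different slopes. The pieces of an envelope have distinct slopes, so each of the $O(n^3)$ operations on envelopes in round $i$ costs $O(2^{i\rho})$. For $\rho\ge1$ the total is $O(n^{\rho+3})$.

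For $\rho=0$ every envelope has at most one piece, and we replace step 2 by the Floyd–Warshall iteration. For each literal $w$ in turn, replace every $F_{uv}$ by $\min(F_{uv},F_{uw}\circ F_{wv})$. This takes time $O(n^3)$, and each $F_{uv}$ remains a minimum of walks from $u$ to $v$. It ends at or below every such walk whose interior literals are distinct, by induction on cutting the walk at the interior literal processed last. The proofs of lemma 1 and (5) need this only for paths and for an arc followed by a path, so they still apply. ∎

**Remark on the size of the projections.** Nelson left open whether his method is polynomial for arbitrary coefficients. No method which lists the projections can be. There are acyclic graphs with $n$ vertices, $O(n^2)$ arcs and arc lengths $a_e\lambda+b_e$ in which the distance from a vertex $s$ to a vertex $t$, as a function of $\lambda$, has $n^{\Omega(\log n)}$ linear pieces (Carstensen [3]; see also [8, Theorem 1]). We apply a scaling of the kind used in [7] for time-dependent shortest paths.

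Delete the vertices which lie on no $s$–$t$ path. For each arc $e$ from $p$ to $q$, impose

$$x_p\le x_q+\delta(a_ex_q+b_e).$$

For small $\delta>0$ all slopes are positive. The projection onto the $x_sx_t$-plane is then $x_s\le\min_W W(x_t)$, taken over the $s$–$t$ paths, since every other $x_p$ can be set to the corresponding minimum over $p$–$t$ paths. As $\delta\to0$, the linear function $(W(\lambda)-\lambda)/\delta$ tends to the length of the path $W$. So for small $\delta$ the projection has at least as many edges as the distance function has pieces.
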